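\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pm}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\operatorname{\mathbf{F}}}
\newcommand{\G}{\operatorname{\mathbf{G}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Init}{\mathit{Init}}
\newcommand{\Inv}{\mathit{Inv}}
\newcommand{\Zero}{\mathit{Zero}}
\newcommand{\Scale}{\mathit{Scale}}
\newcommand{\Drain}{\mathit{Drain}}
\newcommand{\Step}{\mathit{Step}}
\newcommand{\Test}{\mathit{Test}}
\newcommand{\Rec}{\mathit{Rec}}
\newcommand{\Struct}{\mathit{Struct}}
\newcommand{\inn}{\mathit{in}}
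\newcommand{\coin}{\mathit{coin}}
\newcommand{\Coin}{\mathit{Coin}}

\title{A Short Proof that Satisfiability and Validity for\\
Probabilistic CTL are Highly Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probabilistic CTL (PCTL) is a branching-time logic for Markov chains. Chodil
and Ku\v{c}era proved that its satisfiability problem is $\Sigma_1^1$-hard and
its finite satisfiability problem is $\Sigma_1^0$-hard, already when
``eventually'' and ``always'' are the only path connectives. We give a short
proof of this theorem. A counter value $n$ is stored as the point
$(2^{-n},4^{-n})$ of a parabola. All counter operations are then linear, and
their correctness follows from one identity for the variance.
\end{abstract}

\section{Introduction}

A logic is usually expected to come with an algorithm that recognizes
satisfiable formulae, or at least with a proof system that derives the valid
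ones. The classical temporal logics, such as LTL and CTL, have both
\cite{Emerson}. The logic PCTL \cite{HJ} speaks about the probabilities of
runs in Markov chains. Whether it has either was open for three decades, until
Chodil and Ku\v{c}era \cite{CK25} showed that it has neither. Satisfiability
is $\Sigma_1^1$-hard and finite satisfiability is $\Sigma_1^0$-hard, even in
the fragment built from $\F$ and $\G$. Their reduction is long and technical.
In this paper, we prove the same theorem in a few pages, using only two
classical hardness results for counter machines and elementary probability.

\smallskip\noindent
\textbf{Related work.}
Satisfiability is decidable for qualitative PCTL, where probabilities are
compared only with $0$ and $1$ \cite{BFKK}. Satisfiability or finite
satisfiability is also decidable for several quantitative fragments
\cite{KR,CK21}. Counter values were encoded by probabilities in undecidability
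proofs for strategy synthesis \cite{BBFK,BBGR}, where the underlying transition
structure is given in advance. In the satisfiability problem it is not given,
and a model may split a successor into copies that behave differently. An early
preprint \cite{ChKa} announced $\Sigma_1^1$-hardness by a reduction from
synthesis, but its formula does not exclude such splitting, and later work
treats the problem as open.

Finite satisfiability was shown undecidable in \cite{CK24}. The preprint
\cite{CK24a} also treats general satisfiability, using next-step and
step-bounded connectives. The $\F,\G$-fragment is handled in \cite{CK25}, which
is the work closest to ours. We take the basic plan from these papers: encode a
counter by a \emph{pair} of numbers forming an extreme point of a convex set,
and confine all pairs to that set by side branches that keep decrementing the
counter. Two further ideas have precedents in other areas. Monniaux
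\cite{Mon19,Mon26} uses a parabola, and the deviation from it, to exclude
convex mixtures of configurations in undecidability proofs for polyhedral
invariants. Turning signed weights into probabilities by scaling and adding a
constant goes back to Turakainen \cite{Tur}.

\smallskip\noindent
\textbf{Our contribution.}
The theorem is that of \cite{CK25}; our contribution is the proof. We split the
reduction into two independent steps. They meet at \emph{averaging
specifications}, which are Boolean combinations of linear conditions relating a
vector at a node to its average over the node's successors.

In Section~\ref{sec-sim}, we simulate a two-counter machine by such a
specification. The counters live on the parabola $y=x^2$, and the simulation
continues only with probability $1/8$ in each step. The required convexity
property then follows from a contraction argument of a few lines
(Lemma~\ref{lem-parabola}). This replaces the fractional-linear maps, the
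polytope with infinitely many vertices, and the compactness argument of
\cite{CK25}.

In Section~\ref{sec-formula}, we translate an arbitrary averaging specification
into the $\F,\G$-fragment. Every linear condition becomes one formula of the
form $\F_{\bowtie 1/2}h$. Hence, we need no separate formulae for increment and
decrement, no special machine model, no synchronization of two one-counter
simulations, and no elimination of the until operator.
Section~\ref{sec-results} puts the two steps together.

\section{Preliminaries}

We write $\N=\{0,1,2,\ldots\}$. The symbol $\bowtie$ ranges over
$\{\geq,>,\leq,<,=,\neq\}$. Countable sets may be finite.

\subsection{The Logic PCTL}

A \emph{Markov chain} consists of a countable set $S$ of states, a stochastic
matrix $P$ on $S$, and a set of atomic propositions for each state. A state $t$
is a \emph{successor} of $s$ if $P(s,t)>0$. \emph{Paths} and \emph{runs} are
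finite and infinite sequences of states, respectively, in which each state is
followed by one of its successors. Every state is reachable from itself. We
write $\Pm_s$ and $\E_s$ for the usual probability and expectation over the
runs starting in $s$.

\begin{definition}
The formulae of the \emph{$\F,\G$-fragment} of PCTL are given by
\[
  \varphi \ ::= \ b \mid \neg\varphi \mid \varphi\wedge\varphi
  \mid \F_{\bowtie\kappa}\varphi \mid \G_{\bowtie\kappa}\varphi ,
\]
where $b$ is an atomic proposition and $\kappa\in[0,1]$ is rational.
\end{definition}

Propositions and Boolean connectives have their usual meaning. A state $s$
satisfies $\F_{\bowtie\kappa}\varphi$ if the $\Pm_s$-probability that
\emph{some} state of the run (possibly $s$ itself) satisfies $\varphi$ is
$\bowtie\kappa$. The formula $\G_{\bowtie\kappa}\varphi$ is interpreted
likewise, with \emph{every} in place of \emph{some}. Thus,
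$s\models\G_{=1}\varphi$ iff $\varphi$ holds in all states reachable from $s$.
A \emph{model} of $\varphi$ is a Markov chain in which some state satisfies
$\varphi$. A formula is \emph{(finitely) satisfiable} if it has a (finite)
model, and \emph{(finitely) valid} if its negation has none.

\subsection{Non-Deterministic Two-Counter Machines}

A \emph{two-counter machine} $\M$ has a finite set $Q$ of locations, an initial
location $q_0$, an accepting location $q_f$, and a finite set of \emph{rules}
$(p,Z,\delta,q)$. Here $p,q\in Q$, $Z\subseteq\{1,2\}$, and
$\delta\in\{-1,0,1\}^2$, with $\delta_j\geq0$ for $j\in Z$. A
\emph{configuration} is a pair $(p,n)\in Q\times\N^2$. The rule
$(p,Z,\delta,q)$ is \emph{applicable} in $(p,n)$ if $Z=\{j\mid n_j=0\}$, and
it then leads to $(q,n+\delta)$. A \emph{computation} is an infinite sequence
of configurations that starts in $(q_0,(0,0))$ and proceeds by applicable
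rules. It is \emph{recurrent} if it visits $q_f$ infinitely often.

Each of the usual instructions (increment, decrement, zero test,
non-deterministic jump) is a finite set of rules. The two results that we use
can therefore be stated as follows.

\begin{proposition}\label{prop-machines}
\leavevmode
\begin{enumerate}
\item[(a)] It is $\Sigma_1^1$-hard to decide whether a given two-counter
  machine has a recurrent computation \cite{Harel,AH}.
\item[(b)] It is $\Sigma_1^0$-hard to decide whether a given deterministic
  two-counter machine, started in $(q_0,(0,0))$, reaches $q_f$ \cite{Minsky}.
\end{enumerate}
\end{proposition}

\section{Simulating Two-Counter Machines by Averaging}
\label{sec-sim}

Let $v$ and $v'$ be vectors of $d$ real variables each. A \emph{constraint} is
a Boolean combination of atoms $\ell(v,v')\bowtie0$, where $\ell$ is an affine
function with rational coefficients.

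\begin{definition}
An \emph{averaging specification} is a pair $(\Init,\Inv)$ of constraints. Let
$N$ be a countable set of \emph{nodes}, $K$ a stochastic matrix on $N$, and
$v\colon N\to[0,1]^d$. For every bounded function $f$ on $N$, put
\[
   f'(s)\ =\ (Kf)(s)\ =\ \sum_{t\in N}K(s,t)\,f(t).
\]
A node $s$ \emph{satisfies} a constraint if the pair $(v(s),v'(s))$ does. The
triple $(N,K,v)$ is a \emph{solution} if some node satisfies $\Init$ and every
node satisfies $\Inv$. The solution is \emph{finite} if $N$ is finite.
\end{definition}

Successors and paths of nodes are defined with respect to $K$. We now fix a
two-counter machine $\M$ and design a specification $(\Init_\M,\Inv_\M)$ for it.

\subsection{Representing the configurations of $\M$}

The coordinates of $v$ are a vector $a\in\R^Q$ for the location, two numbers
$x_j,y_j$ for each counter $j\in\{1,2\}$, and a number $r$ used for recurrence.
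Let $\one_q\in\R^Q$ be the unit vector of $q$. A node $s$ \emph{represents} the
configuration $(q,n)$ if
\[
   a(s)=\one_q \qquad\text{and}\qquad
   (x_j(s),y_j(s))=(2^{-n_j},4^{-n_j})\quad\text{for } j=1,2 .
\]
Zero tests and counter updates are expressed by the constraints
\[
   \Zero_j\ \equiv\ x_j=1\wedge y_j=1,
   \qquad
   \Scale_j(\mu)\ \equiv\ x_j'=\mu x_j\ \wedge\ y_j'=\mu^2y_j .
\]
The constants $\mu=\frac12,1,2$ correspond to increment, no change, and
decrement.

The difficulty is that $\Scale_j(\mu)$ fixes only an average, while we need
each individual successor to carry the right value. Define the \emph{defect}
$D_j=x_j^2-y_j$, a function from nodes to $[-1,1]$. If $s$ satisfies
$\Scale_j(\mu)$, then $x_j$ has mean $\mu x_j(s)$ over the successors of $s$.
The mean of $x_j^2$ is the squared mean plus the variance, and so
\begin{equation}\label{eq-var}
   D_j'(s)\ =\ \mu^2D_j(s)\ +\ \sum_{t}K(s,t)\,\bigl(x_j(t)-\mu x_j(s)\bigr)^2 .
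\end{equation}
At a node with zero defect, any disagreement among the successors about $x_j$
thus creates a positive defect. It suffices to make positive defects impossible.

\subsection{Constructing the specification}

Besides the nodes simulating $\M$, we use \emph{drain} nodes, which only count
down:
\[
   \Drain\ \equiv\ a=0\ \wedge\ a'=0\ \wedge\ r=0\ \wedge\
   \bigwedge_{j=1}^2\bigl(\Zero_j\vee\Scale_j(2)\bigr).
\]
For every rule $\rho=(p,Z,\delta,q)$, let
\[
   \Step_\rho\ \equiv\ a=\one_p\ \wedge\ a'=\tfrac18\one_q\ \wedge\ \Rec_p\
   \wedge\ \bigwedge_{j=1}^2\bigl(\Test_j\wedge\Scale_j(2^{-\delta_j})\bigr).
\]
Here $\Test_j$ is $\Zero_j$ if $j\in Z$, and $\neg\Zero_j$ otherwise. The
constraint $\Rec_p$ is $r>0$ if $p=q_f$, and $r>0\wedge r'=r$ otherwise.
Finally,
\[
   \Init_\M\ \equiv\ a=\one_{q_0}\wedge\Zero_1\wedge\Zero_2,
   \qquad
   \Inv_\M\ \equiv\ \Drain\vee\bigvee_\rho\Step_\rho .
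\]

\subsection{Justifying the correctness of the specification}

Consider a solution of $(\Init_\M,\Inv_\M)$. Each node is either a
\emph{drain}, where $a=0$ and $\Drain$ holds, or \emph{active at} some location
$p$, where $a=\one_p$ and some $\Step_\rho$ holds. The conditions on $a'$ give
the following.
\begin{itemize}
\item All successors of a drain are drains.
\item If $s$ satisfies $\Step_{(p,Z,\delta,q)}$, then its active successors are
  all at $q$, and their total probability is $1/8$.
\end{itemize}
Below, the supremum of the empty set is $0$.

\begin{lemma}\label{lem-parabola}
In every solution, $D_j(s)\leq0$ for all nodes $s$ and $j\in\{1,2\}$.
\end{lemma}
\begin{proof}
Let $\alpha,\beta\in[0,1]$ be the suprema of $\max\{D_j,0\}$ over the drains
and over the active nodes, respectively. A drain $s$ satisfies either
$\Zero_j$, and then $D_j(s)=0$, or $\Scale_j(2)$, and then
$4D_j(s)\leq D_j'(s)\leq\alpha$ by \eqref{eq-var}. Hence $\alpha\leq\alpha/4$,
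that is, $\alpha=0$.

An active node $s$ satisfies $\Scale_j(\mu)$ for some $\mu\geq\frac12$. By
\eqref{eq-var},
$\mu^2D_j(s)\leq D_j'(s)\leq\frac18\beta+\frac78\alpha=\frac18\beta$, so
$D_j(s)\leq\beta/2$. Hence $\beta\leq\beta/2$, that is, $\beta=0$.
\end{proof}

\begin{lemma}\label{lem-step}
Suppose that a node $s$ of a solution represents $(p,n)$ and satisfies
$\Step_\rho$, where $\rho=(p,Z,\delta,q)$. Then $\rho$ is applicable in $(p,n)$,
and every active successor of $s$ represents $(q,n+\delta)$.
\end{lemma}
\begin{proof}
The node $s$ satisfies $\Zero_j$ iff $n_j=0$, so $\rho$ is applicable. Let
$\mu=2^{-\delta_j}$. As $D_j(s)=0$, the right-hand side of \eqref{eq-var} is
just the sum of squares. The left-hand side is an average of non-positive
numbers by Lemma~\ref{lem-parabola}. Hence all terms on both sides vanish. So
every successor $t$ has $x_j(t)=\mu x_j(s)=2^{-(n_j+\delta_j)}$ and
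$y_j(t)=x_j(t)^2$. If $t$ is active, it is at $q$.
\end{proof}

\begin{proposition}\label{prop-sound}
If $(\Init_\M,\Inv_\M)$ has a solution, then $\M$ has a recurrent computation.
\end{proposition}
\begin{proof}
Let $B$ be the set of active nodes from which no node active at $q_f$ is
reachable, and let $\gamma$ be the supremum of $r$ over $B$. Let $s\in B$. The
active successors of $s$ belong to $B$, and $r$ vanishes on drains. Since $s$
is not at $q_f$, we get $r(s)=r'(s)\leq\gamma/8$. Thus $\gamma=0$. As $r>0$ on
active nodes, $B$ is empty.

Every active node has an active successor, and a path ending in an active node
contains no drain. Therefore, a node satisfying $\Init_\M$ starts an infinite
sequence of active nodes, each a successor of the previous one, that visits
$q_f$ infinitely often. The first node represents $(q_0,(0,0))$. By
Lemma~\ref{lem-step} and induction, the sequence represents a recurrent
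computation.
\end{proof}

\begin{proposition}\label{prop-complete}
If $\M$ has a recurrent computation, then $(\Init_\M,\Inv_\M)$ has a solution.
If the computation is eventually constant, the solution can be chosen finite.
\end{proposition}
\begin{proof}
Let $(q_i,n^i)_{i\in\N}$ be the computation. The nodes are the positions
$i\in\N$ and the pairs $n\in\N^2$. Put
\[
   K(i,i+1)=\tfrac18,\qquad K(i,n^{i+1})=\tfrac78,\qquad K(n,n^-)=1,
\]
where $n^-_j=\max\{n_j-1,0\}$. At a pair $n$, let $a=0$, $r=0$, and
$(x_j,y_j)=(2^{-n_j},4^{-n_j})$. Let position $i$ represent $(q_i,n^i)$, and
put $r(i)=8^{-k}$ for the least $k\geq0$ with $q_{i+k}=q_f$.

Every pair satisfies $\Drain$. Both successors of position $i$ carry the
counter values $n^{i+1}$, and $r'(i)=r(i+1)/8$, which equals $r(i)$ when
$q_i\neq q_f$. So position $i$ satisfies $\Step_\rho$ for the rule $\rho$
applied at that position. Position $0$ satisfies $\Init_\M$.

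If the computation is constant from position $m$ on, then $v(m)=v(m+1)$.
Redirect the edge from $m$ to $m+1$ back to $m$, which changes no average. Now
only finitely many nodes are reachable from position $0$, and they form a
solution.
\end{proof}

\section{Constructing the Formula $\varphi$}
\label{sec-formula}

We fix an arbitrary averaging specification $(\Init,\Inv)$ in dimension $d$ and
compute a formula $\varphi$ of the $\F,\G$-fragment from it. We may assume that
$\Inv$ contains the conjunct $v\in[0,1]^d$.

The intended model has three layers. The nodes become \emph{inner} states of
two colours. The connectives $\F,\G$ cannot count transitions, so one step of
$K$ is modelled by a change of colour. A run eventually leaves the inner states
for a \emph{coin} state, which is labelled by a colour and a vector. Coins of
the starting colour will determine $v$, and coins of the other colour will
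determine $v'$. Finally, the coin state sets certain propositions $h$ with
prescribed probabilities. These are chosen so that the probability of seeing
$h$ is $\frac12+\ell(v,v')$.

\subsection{Defining the basic structure of a model}

The labels of coins are the \emph{outcomes}
$\omega=(k,e)\in\{0,1\}\times\{-2,2\}^d$. For a colour $c\in\{0,1\}$, define
$R_c(\omega)\in\R^d\times\R^d$ by
\[
   R_c(k,e)\ =\ \begin{cases}(e,0)&\text{if }k=c,\\
                            (0,2e)&\text{if }k\neq c.\end{cases}
\]
Let $\ell$ range over the finitely many affine functions occurring in $\Init$
and $\Inv$. Multiplying $\ell$ by a positive rational does not affect any atom,
so we may assume $|\ell|\leq\frac12$ on $[-4,4]^{2d}$. Then
\[
   w_{\ell,c}(\omega)\ =\ \tfrac12+\ell\bigl(R_c(\omega)\bigr)
\]
is a rational number in $[0,1]$.

The atomic propositions are $\inn_c$, $\coin_\omega$, and $h_{\ell,c}$. We
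abbreviate $\bigvee_e\coin_{(k,e)}$ by $\Coin_k$. Let $\Struct$ be the
conjunction of all instances of the following formulae:
\begin{align}
 &\neg(\coin_\omega\wedge\coin_{\tilde\omega})
     \qquad\text{for }\omega\neq\tilde\omega, \tag{S1}\label{S1}\\
 &h_{\ell,c}\ \Rightarrow\ \G_{=1}h_{\ell,c}, \tag{S2}\label{S2}\\
 &\coin_\omega\ \Rightarrow\ \G_{=1}\neg(\inn_0\vee\inn_1)\ \wedge\
     \textstyle\bigwedge_{\ell,c}\F_{=w_{\ell,c}(\omega)}h_{\ell,c},
     \tag{S3}\label{S3}\\
 &\inn_c\ \Rightarrow\ \F_{=1}(\Coin_0\vee\Coin_1)\ \wedge\
     \F_{=1/2}\inn_{1-c}\ \wedge\ \F_{=1/2}(\inn_{1-c}\vee\Coin_{1-c}).
     \tag{S4}\label{S4}
\end{align}
For a constraint $\Theta$ built from the functions $\ell$, let $[\Theta]_c$ be
obtained by replacing each atom $\ell(v,v')\bowtie0$ with
$\F_{\bowtie1/2}h_{\ell,c}$. We put
\[
   \varphi\ \equiv\ \inn_0\ \wedge\ [\Init]_0\ \wedge\
   \G_{=1}\Bigl(\Struct\ \wedge\ \bigwedge_{c=0}^1
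   \bigl(\inn_c\Rightarrow[\Inv]_c\bigr)\Bigr).
\]

\subsection{Encoding the vectors $v$ and $v'$}

Consider a Markov chain in which every state satisfies $\Struct$. A state
satisfying $\inn_c$ is an \emph{inner state of colour $c$}. Its colour is
unique, since \eqref{S4} fails in a state satisfying both $\inn_0$ and
$\inn_1$. A \emph{coin state} is one satisfying some $\coin_\omega$. By
\eqref{S4} and \eqref{S1}, almost every run from an inner state visits a coin
state, and the first such state has a unique label $\omega=(k,e)$. We call it
the \emph{outcome of the run}.

Let $\hat N$ be the set of inner states. For $s,t\in\hat N$, where $s$ has
colour $c$, define
\begin{align*}
   \hat K(s,t)\ &=\ 2\cdot\Pm_s(\text{the first inner state of colour $1-c$
                    on the run is $t$}),\\
   \hat v(s)\ &=\ \E_s\bigl[\,e\cdot1_{k=c}\,\bigr]\ \in\ [-2,2]^d ,
\end{align*}
where $1_A$ is the indicator of the event $A$. The matrix $\hat K$ is
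stochastic by \eqref{S4}.

\begin{lemma}\label{lem-read}
Suppose that every state satisfies $\Struct$. Let $s$ be an inner state of
colour $c$, and let $\Theta\in\{\Init,\Inv\}$. Then $s\models[\Theta]_c$ iff
the pair $(\hat v(s),\hat K\hat v(s))$ satisfies $\Theta$.
\end{lemma}
\begin{proof}
By the last two conjuncts of \eqref{S4}, almost every run from $s$ with
$k=1-c$ visits an inner state of colour $1-c$. If $t$ is the first such state
on a run, then no coin state precedes $t$, by \eqref{S3}. So the run has the
same outcome as its suffix from $t$. The strong Markov property gives
\[
   \E_s\bigl[\,e\cdot1_{k=1-c}\,\bigr]
   \ =\ \sum_t\tfrac12\hat K(s,t)\,\E_t\bigl[\,e\cdot1_{k=1-c}\,\bigr]
   \ =\ \tfrac12\hat K\hat v(s),
\]
where $t$ ranges over the inner states of colour $1-c$. Therefore
$\E_s[R_c(\omega)]=(\hat v(s),\hat K\hat v(s))$.

By \eqref{S2}, a run visits $h_{\ell,c}$ iff its suffix from the first coin
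state does. We apply the strong Markov property at that state, then
\eqref{S3}, and then the fact that $\ell$ is affine:
\[
   \Pm_s(\text{the run visits }h_{\ell,c})
   \ =\ \E_s\bigl[w_{\ell,c}(\omega)\bigr]
   \ =\ \tfrac12+\ell\bigl(\hat v(s),\hat K\hat v(s)\bigr).
\]
Thus $s\models\F_{\bowtie1/2}h_{\ell,c}$ iff
$\ell(\hat v(s),\hat K\hat v(s))\bowtie0$. This proves the claim for atoms, and
hence for their Boolean combinations.
\end{proof}

\subsection{Justifying the correctness of $\varphi$}

\begin{proposition}\label{prop-translate}
The formula $\varphi$ has a model iff $(\Init,\Inv)$ has a solution. It has a
finite model iff $(\Init,\Inv)$ has a finite solution.
\end{proposition}
\begin{proof}
Let $s\models\varphi$, and discard the states not reachable from $s$. Every
remaining state satisfies $\Struct$. By Lemma~\ref{lem-read}, all nodes of
$(\hat N,\hat K,\hat v)$ satisfy $\Inv$, and $s$ satisfies $\Init$. In
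particular, $\hat v$ takes values in $[0,1]^d$. So we have a solution, which is
finite if the model is.

Conversely, let $(N,K,v)$ be a solution, and put $g=2v-\frac12K^2v$. Each
$g(s)$ lies in the cube $[-2,2]^d$, so it is the mean of some distribution
$\pi_s$ on the corners $\{-2,2\}^d$. We build a Markov chain with three kinds
of states.
\begin{itemize}
\item A state $(s,c)\in N\times\{0,1\}$ is labelled by $\inn_c$. It moves to
  $(t,1-c)$ with probability $\frac12K(s,t)$, and to the outcome $(c,e)$ with
  probability $\frac12\pi_s(e)$.
\item An outcome $\omega$ is labelled by $\coin_\omega$. It moves to a random
  set $H$ that contains each proposition $h_{\ell,c}$ independently with
  probability $w_{\ell,c}(\omega)$.
\item A set $H$ of propositions of the form $h_{\ell,c}$ is labelled by its
  elements and is absorbing.
\end{itemize}
The chain is finite if $N$ is. Every state satisfies \eqref{S1}--\eqref{S4} by
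construction, and $\hat K((s,c),(t,1-c))=K(s,t)$.

A run from $(s,c)$ makes exactly $i$ changes of colour and then leaves the
inner states from the copy of $t$ with probability $2^{-(i+1)}K^i(s,t)$. Its
outcome has colour $c$ iff $i$ is even. Summing over $i=2m$, we obtain the
telescoping series
\[
   \hat v(s,c)\ =\ \sum_{m\geq0}2^{-(2m+1)}K^{2m}g(s)
   \ =\ \sum_{m\geq0}\Bigl(4^{-m}K^{2m}v(s)-4^{-(m+1)}K^{2m+2}v(s)\Bigr)
   \ =\ v(s).
\]
Consequently, $\hat K\hat v(s,c)=v'(s)$. By Lemma~\ref{lem-read}, every state
$(s,c)$ satisfies $[\Inv]_c$. If $s$ is a node satisfying $\Init$, then $(s,0)$
also satisfies $[\Init]_0$, and so $(s,0)\models\varphi$.
\end{proof}

\section{The Undecidability Results}
\label{sec-results}

For a two-counter machine $\M$, let $\varphi_\M$ be the formula that
Section~\ref{sec-formula} assigns to $(\Init_\M,\Inv_\M)$. It is computable
from $\M$ and belongs to the $\F,\G$-fragment.

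\begin{theorem}[Chodil and Ku\v{c}era \cite{CK25}]
In the $\F,\G$-fragment of PCTL, satisfiability is $\Sigma_1^1$-hard and finite
satisfiability is $\Sigma_1^0$-hard.
\end{theorem}
\begin{proof}
By Propositions~\ref{prop-sound}, \ref{prop-complete},
and~\ref{prop-translate}, the formula $\varphi_\M$ is satisfiable iff $\M$ has
a recurrent computation. The first claim now follows from
Proposition~\ref{prop-machines}(a).

For the second claim, let $\M$ be deterministic. Replace its rules at $q_f$
with the four rules $(q_f,Z,(0,0),q_f)$, where $Z\subseteq\{1,2\}$. This does
not affect whether $q_f$ is reached. If it is, then $\M$ has an eventually
constant recurrent computation, and $\varphi_\M$ has a finite model by
Propositions~\ref{prop-complete} and~\ref{prop-translate}. If it is not, then
$\M$ has no recurrent computation, and $\varphi_\M$ has no model at all. It
remains to apply Proposition~\ref{prop-machines}(b).
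\end{proof}

The fragment is closed under negation, so its validity problem is
$\Pi_1^1$-hard and its finite validity problem is $\Pi_1^0$-hard. Neither set
of formulae is recursively enumerable. Hence, neither has a sound and complete
effective proof system.

\section{Conclusions}

The high undecidability of PCTL follows from two facts. The $\F,\G$-fragment
can impose arbitrary rational linear conditions on a vector and its average
over successors. Such conditions can force a variance to vanish, and so they
can pass exact values from a node to all its successors. The translation of
Section~\ref{sec-formula} does not depend on counter machines, and it may be
useful in other lower bounds for probabilistic logics.

\end{document}
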